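# Optimal Transient Cost of Learning in Queueing Systems with Drift Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that does not know its service rates builds up backlog while it learns. Freund, Lykouris and Weng measure this by the transient cost of learning in queueing (TCLQ). For one queue with $K$ servers and traffic slack $\varepsilon$, they place the minimax TCLQ between $\Omega(K/\varepsilon)$ and $\mathcal O((K/\varepsilon)\log(K/\varepsilon))$. With several queues the gap is wider. We close these gaps by replacing maximization with thresholding: the scheduler accepts any plan that could plausibly drain every queue at a threshold rate, and its confidence radii never grow with time. The minimax TCLQ is $\Theta(K/\varepsilon)$ for one queue. In heavy traffic it is also $\Theta(K/\varepsilon)$ over all multi-queue systems with $K$ servers, with no extra factor for the number of queues or the size of a schedule. For networks with unknown routing we obtain the optimal order $1/\varepsilon$ without logarithms. The algorithm needs neither the rates nor $\varepsilon$. We also bound every moment of the backlog in every single period.

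## 1 Introduction

In call centers, hospitals and wireless networks, jobs must be assigned to servers before the quality of those servers is known. A poor assignment has a lasting effect, because the unserved job stays in the system. The natural question is how much extra congestion learning causes at its worst.

Most of the theory instead studies how the excess queue length behaves as time tends to infinity (Krishnasamy et al., 2021; Stahlbuhk et al., 2021). Freund et al. (2023) introduced the TCLQ, the largest increase in time-averaged backlog over all horizons, to capture the learning phase. For one queue they prove a lower bound of order $K/\varepsilon$ and show that UCB attains order $(K/\varepsilon)\log(K/\varepsilon)$. For multi-queue systems and networks they prove $\tilde{\mathcal O}(1/\varepsilon)$, with further polynomial factors in the size of the system. To our knowledge, the minimax rate has remained open in all three models.

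Their analysis controls the early backlog by a satisficing regret, which ignores the use of nearly optimal servers. As they observe, this regret still diverges under UCB. The reason is that UCB looks for the best server, so its confidence radii must widen forever.

Our starting point is the thresholding idea of Xu and Gan (2026) for non-episodic reinforcement learning. Their learner accepts any action whose lookahead value clears a threshold, and it tests this with radii that depend only on visit counts. With one step of lookahead, its regret against the threshold does not grow with the horizon. This objective suits queues, since a short backlog requires only that each queue drains fast enough. Two new difficulties arise. The right threshold is unknown, and one schedule must clear the thresholds of many queues at once, where a union bound would bring back a logarithm. We make three contributions.

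- We introduce **drift thresholding** and bound the backlog of each queue, in each period, by its regret against the threshold over recent windows (Theorem 3.2).
- We develop **PDT** (*Pooled Drift Thresholding*, Algorithm 1). It uses summable radii, shares one budget of optimism among all queues, and halves its threshold only when no plan passes the test.
- We prove that PDT attains the **minimax TCLQ $\Theta(K/\varepsilon)$** for one queue and, in heavy traffic, for multi-queue systems. It attains $\mathcal O(1/\varepsilon)$ for networks (Theorem 4.3, Corollary 4.4). We also give per-period and long-run bounds.

### 1.1 Additional Related Work

**Learning in Queues.** MaxWeight and BackPressure stabilize networks with known parameters (Tassiulas and Ephremides, 1992). Earlier learning algorithms for several queues imply TCLQ bounds of $\tilde{\mathcal O}(1/\varepsilon^3)$ (Freund et al., 2022; Yang et al., 2023; Nguyen and Modiano, 2023). The closest work is Freund et al. (2023), whose models and metric we use. Bae and Lee (2026) and Lee and Kim (2026) study queue-length regret as a function of time, in contextual and best-of-both-worlds settings.

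**Thresholding Bandits.** Constant regret against a given threshold is known for bandits (Michel et al., 2023; Feng et al., 2025), and Feng et al. (2026) study satisficing under knapsack constraints. In our problem the threshold must be learned, and servers can be sampled only when jobs are present. We borrow the design principle of Xu and Gan (2026), but our proofs do not use their theorems.

**Confidence Regions and Drift.** Planning with an optimistic feasibility program follows Agrawal and Devanur (2014). Inflating the radius only at small counts to remove a logarithm is the idea behind MOSS (Audibert and Bubeck, 2009). Joint confidence regions in place of coordinatewise ones appear in Combes et al. (2015). Randomized schedules (Neely, 2010) and exponential drift bounds (Hajek, 1982) are standard.

## 2 Problem Setup: Queueing Networks

There are $N$ queues and $K$ servers. Server $k$ takes jobs from queue $o(k)$ and may forward them to a known set $\mathcal D_k\subseteq[N]\setminus\{o(k)\}$. The feasible schedules form a known family $\Sigma$ of subsets of $[K]$, closed under taking subsets.

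If server $k$ runs in period $t$, it has an outcome $Y_k(t)\in\mathbb Z^N$. The outcome is $0$ if service fails, $\mathbf e_{o(k)}$ if the job leaves, and $\mathbf e_{o(k)}-\mathbf e_n$ if the job moves to $n\in\mathcal D_k$. We treat the external arrivals $A(t)\in\{0,1\}^N$ as an extra *activity* $0$ that always runs, with $Y_0(t)=-A(t)$. The tuples $(Y_0(t),\dots,Y_K(t))$ are i.i.d. over time with an unknown joint law.

Before seeing the outcomes of period $t$, the scheduler chooses a feasible set that contains at most $Q_n(t)$ servers of each queue $n$. In particular, it cannot probe a server without a job. Let $\rho_t$ be this set together with activity $0$. The scheduler observes $Y_k(t)$ for $k\in\rho_t$, and
$$Q(t+1)=Q(t)-\sum_{k\in\rho_t}Y_k(t),\qquad Q(1)=0 .$$
A *multi-queue system* has $\mathcal D_k=\emptyset$ for all $k$. A *single-queue system* moreover has $N=1$ and runs one server at a time.

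Let $\theta_{kn}=\mathbb E\,Y_{kn}(t)$. Let $\mathcal X$ be the convex hull of the indicator vectors of the sets $\sigma\cup\{0\}$, $\sigma\in\Sigma$. We call $x\in\mathcal X$ a *plan*.

**Assumption 2.1 (Traffic Slack).** For some unknown $\varepsilon\in(0,1]$, there is a plan $x$ with $\sum_kx_k\theta_{kn}\ge\varepsilon$ for all $n$.

Write $|Q|=\sum_nQ_n$. The TCLQ of a policy $\pi$ is
$$\mathrm{TCLQ}(\pi)=\sup_{T\ge1}\ \sup_{\pi'}\ \frac1T\sum_{t=1}^T\mathbb E\big[\,|Q^\pi(t)|-|Q^{\pi'}(t)|\,\big],$$
where $\pi'$ may know all parameters.

Activity $k$ *drains* queue $n$ if $o(k)=n$. It *feeds* queue $n$ if $k=0$ or $n\in\mathcal D_k$. Let $I_n$ be the set of activities of either kind. We use the following known quantities.

- $\Lambda_n$ is the largest number of activities that can feed queue $n$ in one period.
- $M_n$ is the largest number that can drain it in one period, and $m_n=\max\{\Lambda_n,M_n\}\le|I_n|$.
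- $M=\max_nM_n$ and $\ell=\log_2(2M)$.
- $\kappa_n=\Lambda_n|I_n|$ and $\kappa=\sum_n\kappa_n$.

In a multi-queue system $\Lambda_n=1$. Assumption 2.1 gives every queue a server, so $\kappa=K+N\le2K$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letter $C$ denotes an absolute constant and $C_q$ a constant depending only on $q\ge1$. Both may change from line to line.

### 2.1 Hardness of Learning to Schedule

Freund et al. (2023) prove the lower bound $K/(2^{14}\varepsilon)$ for one queue with $K\ge2^{14}$ and $\varepsilon\le1/4$. We record a version for any number of queues.

**Theorem 2.2.** *Let $K/N\ge2^{12}$ be an integer and let $\varepsilon\le1/4$. Consider $N$ queues without routing, each with $K/N$ servers of which one can run at a time. Every policy, randomized or not, has $\mathrm{TCLQ}\ge K/(2^{12}\varepsilon)$ on some instance with slack $\varepsilon$.*

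The proof (Appendix A) applies their argument to each queue. Our contribution is the matching upper bound.

## 3 Drift Thresholding

To *execute* a plan $x$, the scheduler draws a schedule with inclusion probabilities $x$. At any queue with fewer jobs than scheduled servers, it then drops the surplus servers.

**Definition 3.1 (Drift Thresholding Policy).** For $\gamma\in(0,1]$, a $\gamma$-thresholding policy executes in each period a plan $x$ with $\sum_kx_k\theta_{kn}\ge\gamma$ for all $n$.

**Regret as Backlog.** Consider any policy. Let $\mathcal F_t$ be the history before the schedule of period $t$ is drawn. Put
$$x'_k(t)=\mathbb P(k\in\rho_t\mid\mathcal F_t),\qquad r_n(t)=\sum_{k\in I_n}x'_k(t)\theta_{kn}.$$
Thus $r_n(t)$ is the expected one-step decrease of queue $n$, and it plays the role of a lookahead reward. We charge a cost when it misses the threshold while the queue is long, and we track the worst recent window:
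$$c_n^\gamma(t)=(\gamma-r_n(t))_+\,\mathbb I\{Q_n(t)\ge m_n\},\qquad V_n^\gamma(t)=\max_{0\le s\le t}\sum_{\tau=s+1}^t\Big(c_n^\gamma(\tau)-\frac\gamma2\Big).$$

**Theorem 3.2.** *Fix $\gamma\in(0,1]$. Under any policy, for all $n$ and $t$,*
$$Q_n(t+1)\le2m_n+W_n^\gamma(t)+V_n^\gamma(t),$$
*where $W_n^\gamma(t)\ge0$ satisfies $\|W_n^\gamma(t)\|_q\le C_q\Lambda_nm_n/\gamma$.*

The proof (Appendix B) spends half of the threshold on absorbing noise. A $\gamma$-thresholding policy has $V_n^\gamma\equiv0$. A learner must find a threshold of order $\varepsilon$ while keeping $V_n^\gamma$ small.

## 4 Online Drift Thresholding

### 4.1 The Pooled Threshold Test

For $k\in I_n$, let $\hat\theta_{kn}(i)$ be the mean of the first $i$ observed values of $Y_{kn}$, with $\hat\theta_{kn}(0)=0$. Let $\nu_{kn}=1/M$ if $k$ drains $n$, and $\nu_{kn}=1$ if $k$ feeds $n$. For a tolerance $\delta>0$, define the radius
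$$\varphi_{kn}^\delta(i)=\delta\hat v\,f\big(\delta^2\hat v\,(i+1)\big),\qquad \hat v=|\hat\theta_{kn}(i)|+\frac1{i+1}+\nu_{kn},\qquad f(y)=\min\{y^{-4/5},y^{-2}\}.$$
The radius uses only the samples of activity $k$ and does not involve the time. At threshold $\gamma$, queue $n$ uses the tolerance $\delta_n(\gamma)=\gamma/(8\Lambda_n)$. We omit $i$ when it is the current number of runs of $k$.

The test chooses a plan $x$ together with optimistic allowances $u_{kn}\ge0$. Define
$$\tilde\theta_{kn}=\begin{cases}\hat\theta_{kn}+u_{kn}&\text{if $k$ drains $n$},\\ \min\{\hat\theta_{kn}+u_{kn},0\}&\text{if $k$ feeds $n$.}\end{cases}$$
The pair $(x,u)$ *passes at threshold $\gamma$* if
$$\sum_{k\in I_n}x_k\tilde\theta_{kn}\ge2\gamma\quad\text{for all }n,\tag{1}$$
and
$$\sum_n\kappa_ny_n\le\kappa,\qquad\text{where}\quad y_n=\frac1\gamma\sum_{k\in I_n}\frac{x_ku_{kn}^3}{\big(\varphi_{kn}^{\delta_n(\gamma)}\big)^2}.\tag{2}$$
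In the variables $x_k$ and $x_ku_{kn}$, this is a convex feasibility problem.

**Algorithm 1. PDT: Pooled Drift Thresholding**

Initialize $\gamma=\ell^{-3}$. In each period $t=1,2,\dots$:

1. While no pair passes at threshold $\gamma$, halve $\gamma$.
2. Set $\gamma_t=\gamma$ and choose any passing pair $(x(t),u(t))$ by a fixed rule.
3. Execute $x(t)$ and update the estimates of the activities that ran.

Xu and Gan (2026) test a given threshold with lower confidence bounds. Our test is optimistic, so that a failure is evidence that the threshold is too high.

**Remark 4.1 (Role of Pooling).** If each queue had its own budget, the unluckiest of the $N$ queues would determine the threshold. Condition (2) restricts only a weighted average, so an unlucky queue can borrow from the others. Because the radii are summable, borrowing cannot hide a shortfall forever.

### 4.2 Backlog Guarantees

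Let $\Gamma=\{\ell^{-3}2^{-j}:j\ge0\}$ be the set of possible thresholds. We first show that the threshold rarely falls far below the slack.

**Lemma 4.2.** *Under Assumption 2.1, for every $\gamma\in\Gamma$ with $\gamma<\ell^{-3}$, the probability that PDT ever lowers its threshold to $\gamma$ is at most $C_q(\gamma/\varepsilon)^q$.*

In particular, PDT almost surely halves its threshold only finitely often.

**Theorem 4.3.** *Under Assumption 2.1, PDT satisfies the following for all $q\ge1$ and $T\ge1$:*

$$\text{(i)}\quad\Big\|\frac1T\sum_{t=1}^T|Q(t)|\Big\|_q\le C_q\,\kappa\Big(\frac1\varepsilon+\ell^3\Big),$$

$$\text{(ii)}\quad\big\|\,|Q(T)|\,\big\|_q\le C_q\,\kappa\Big(\frac1\varepsilon+\ell^3\Big)\Big(1+\log\frac{\max_n\kappa_n}{\min_n\kappa_n}\Big),$$

$$\text{(iii)}\quad\limsup_{t\to\infty}\mathbb E\,Q_n(t)\le C\Lambda_nm_n\Big(\frac1\varepsilon+\ell^3\Big)\quad\text{for every }n.$$

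The proof (Appendix C) has three steps. We show that the radii and the excess estimation errors have finite sums over the infinite horizon. We then use Hölder's inequality to turn the budget (2) into a bound on $V_n^\gamma$. Finally, we average over the threshold using Lemma 4.2.

Backlogs are nonnegative, so part (i) with $q=1$ bounds the TCLQ. Together with Theorem 2.2, this gives the minimax rates.

**Corollary 4.4.**

1. *For single-queue systems with $K\ge2^{12}$ and $\varepsilon\le1/4$, the minimax TCLQ is $\Theta(K/\varepsilon)$.*
2. *On every multi-queue system, PDT has $\mathrm{TCLQ}\le CK(1/\varepsilon+\ell^3)$. Hence the minimax TCLQ over multi-queue systems with $K\ge2^{12}$ servers is $\Theta(K/\varepsilon)$ whenever $\varepsilon\le(\log_2 2K)^{-3}$. If each queue uses one server at a time, this holds for all $\varepsilon\le1/4$.*
3. *On every network, PDT has $\mathrm{TCLQ}\le C\kappa(1/\varepsilon+\ell^3)$.*

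**Remark 4.5 (Beyond Time Averages).** For one queue, part (ii) gives $\mathbb E\,Q(t)\le CK/\varepsilon$ in every period. Part (iii) shows that the factor $K$ is transient, since the long-run backlog is $\mathcal O(1/\varepsilon)$. The per-period bound likewise matches the time-averaged bound whenever the $\kappa_n$ are comparable.

## 5 Conclusion

Keeping queues short does not require identifying the best schedule. A scheduler that only asks each queue to clear a threshold can use summable confidence radii, and it can pool its optimism across queues. This determines the minimax transient cost of learning for single-queue systems and, in heavy traffic, for multi-queue systems.

Two questions remain. For networks with routing, our bound has the optimal order in $\varepsilon$, but we do not claim that the factor $\kappa$ is optimal when many servers feed one queue. We also do not know whether the additive term $\kappa\ell^3$ is needed. The results are theoretical, and the constants are not optimized.

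## A Technical Details of Section 2

### A.1 Proof of Theorem 2.2

We follow Freund et al. (2023) and Auer et al. (2002). Put $k=K/N$. Let all arrivals and services be independent, with arrival rates $1/2$. In each queue, one uniformly random server has rate $1/2+\varepsilon$ and the others have rate $1/2-\varepsilon$.

Fix a queue $n$. Let $\mathbb P_i$ be the law of the first $t$ periods when its good server is $i$. Let $\mathbb P_0$ be the law when all its servers have rate $1/2-\varepsilon$. Let $T_i$ count the runs of server $i$ in these periods. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le16\varepsilon^2\,\mathbb E_0T_i$. By Pinsker's and Jensen's inequalities, for $t\le k/(512\varepsilon^2)$,
$$\frac1k\sum_i\mathbb E_iT_i\le\frac tk+t\sqrt{\frac{8\varepsilon^2t}{k}}\le\frac t4 .$$
Averaged over instances, this yields
$$\mathbb E\,Q_n(t+1)\ge\frac t2-\Big(\frac12-\varepsilon\Big)t-2\varepsilon\cdot\frac t4=\frac{\varepsilon t}2.$$
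For $T=\lfloor k/(512\varepsilon^2)\rfloor+1$, the expected time average of queue $n$ is therefore at least $k/(2^{11}\varepsilon)-\varepsilon/4$.

Under the policy that always uses the good server, the conditional drift of $Q_n^2$ is at most $1-2\varepsilon Q_n$. Its expected time average is thus at most $1/(2\varepsilon)$. The difference is at least $(k/2^{11}-1)/\varepsilon\ge k/(2^{12}\varepsilon)$. Sum over $n$ and choose an instance that is at least as bad as the average. ∎

## B Technical Details of Section 3

### B.1 Proof of Theorem 3.2

Fix $n$. Let $R_t$ and $S_t$ be the numbers of jobs that join and leave queue $n$ in period $t$. Let $\bar R_t$ and $\bar S_t$ be their conditional means given $\mathcal F_t$, so that $r_n(t)=\bar S_t-\bar R_t$. Define
$$S_t'=S_t\min\{1,(\Lambda_n+1)/\bar S_t\},\qquad \xi_t=R_t-S_t'-\mathbb E[R_t-S'_t\mid\mathcal F_t].$$
Both $R_t$ and $S'_t$ lie in $[0,m_n]$, and their conditional means are at most $\Lambda_n$ and $\Lambda_n+1$. Hence
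$$|\xi_t|\le2m_n,\qquad\mathbb E[\xi_t^2\mid\mathcal F_t]\le3\Lambda_nm_n.\tag{3}$$

Moreover, $\mathbb E[S'_t-R_t\mid\mathcal F_t]\ge\min\{r_n(t),1\}$. So whenever $Q_n(t)\ge m_n$,
$$Q_n(t+1)-Q_n(t)\le R_t-S_t'\le\xi_t-\gamma+c_n^\gamma(t).$$
Let $s\le t$ be the last period with $Q_n(s)<m_n$. It exists because $Q_n(1)=0$, and it satisfies $Q_n(s+1)\le2m_n$. Summing over the periods $s+1,\dots,t$ proves the claimed inequality with
$$W(t)=W_n^\gamma(t)=\max_{0\le s\le t}\sum_{\tau=s+1}^t(\xi_\tau-\gamma/2).$$

It remains to bound $W$, which obeys $W(0)=0$ and $W(t)=(W(t-1)+\xi_t-\gamma/2)_+$. Put $\alpha=\gamma/(12\Lambda_nm_n)$ and $\beta=\alpha\gamma/2\le1$. By (3) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{\pm\alpha\xi_t}\mid\mathcal F_t]\le e^{\beta/2}$.

Now use $\cosh(z_+)\le\cosh z$ and $\cosh(z-\beta)=e^{-\beta}\cosh z+e^{-z}\sinh\beta$ to get
$$\mathbb E[\cosh(\alpha W(t))\mid\mathcal F_t]\le e^{\beta/2}\cosh(\alpha W(t-1)-\beta)\le e^{-\beta/2}\cosh(\alpha W(t-1))+e^{\beta/2}\sinh\beta .$$
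On $(0,1]$ we have $e^{\beta/2}\sinh\beta\le5(1-e^{-\beta/2})$. Induction gives $\mathbb E\cosh(\alpha W(t))\le5$ for all $t$. Therefore $\|W(t)\|_q\le C_q/\alpha$. ∎

## C Technical Details of Section 4

We use two standard inequalities.

- **Maximal Bernstein inequality** (Freedman, 1975). Let $S_i$ be the partial sums of finitely many independent centered variables, each bounded by $1$ in absolute value, with total variance at most $b$. Then $\mathbb P(\max_i|S_i|\ge z)\le2\exp(-z^2/(2b+2z/3))$.
- **Dual Doob inequality** (Burkholder et al., 1972). For nonnegative random variables $a_t$ and a filtration $(\mathcal F_t)$, we have $\|\sum_t\mathbb E[a_t\mid\mathcal F_t]\|_q\le C_q\|\sum_ta_t\|_q$.

The decision to run an activity precedes its outcome, so its successive observed outcomes are i.i.d. If it runs only finitely often, we extend the sequence with independent copies. Write
$$v_{kn}=|\theta_{kn}|+\nu_{kn},\qquad e_{kn}(i)=|\hat\theta_{kn}(i)-\theta_{kn}|.$$

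Every vector $x\ge0$ that is coordinatewise at most some plan satisfies
$$\sum_{k\in I_n}x_kv_{kn}\le\sum_{k\in I_n}x_k\theta_{kn}+4\Lambda_n.\tag{4}$$
Indeed, $v_{kn}-\theta_{kn}$ equals $1/M$ for a draining activity and is at most $3$ for a feeding one. The two kinds have total weight at most $M$ and $\Lambda_n$, respectively.

### C.1 The Radii Are Summable

**Lemma C.1.** *Fix $k\in I_n$ and drop the subscripts.*

*(a) If $0<\delta\le\ell^{-3}$, then $\big\|\sum_{i\ge0}\varphi^\delta(i)\big\|_q\le C_q/\delta$ and $\big\|\sum_{i\ge0}(e(i)-\delta v)_+\big\|_q\le C_q/\delta$.*

*(b) If $0<\delta\le a\le1$, then*
$$\Big\|\sup_{i\ge0}\frac{(\theta-\hat\theta(i)-av)_+^3}{\varphi^\delta(i)^2}\Big\|_q\le C_q\,v\,\delta\,(\delta/a)^{1/5}.$$

*Proof.* Block $j\ge0$ consists of the counts $i$ with $2^j\le i+1<2^{j+1}$. Put
$$v_j=v+2^{-j},\qquad b_j=2^jv_j=1+2^jv,\qquad E_j=\frac{\sqrt{b_j}}{v_j}\max_{i\in\text{block }j}e(i),\qquad G_j=4(1+E_j)^2.$$

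We have $E_0\le1$. For $j\ge1$, every count in the block is at least $2^{j-1}$. So $E_j\ge z$ forces a centered partial sum of fewer than $2^{j+1}$ samples to reach $z\sqrt{b_j}/2$ in absolute value. These samples have total variance at most $2b_j$. Bernstein's inequality gives $\mathbb P(E_j\ge z)\le2\exp(-z^2/(16+2z))$. Hence $\|G_j\|_q\le C_q$ for all $j$.

Within block $j$, we have $\hat v\le(1+E_j)v_j$. Since $2^{-j}\le2\hat v$, we also have
$$v_j\le2\hat v+e(i)\le2\hat v+E_j\sqrt{2v_j\hat v}\le(2+E_j^2)\hat v+v_j/2 .$$
Thus $v_j/G_j\le\hat v\le G_jv_j$. The function $f$ is decreasing and satisfies $f(y/c)\le c^2f(y)$ for $c\ge1$. It follows that
$$\frac{\delta v_jf(\delta^2b_j)}{4G_j^3}\le\varphi^\delta(i)\le G_j^3\,\delta v_jf(\delta^2b_j).\tag{5}$$

Call a block *early* if $2^jv<1$, and *late* otherwise. Since $v\ge1/M$, there are at most $\ell$ early blocks, and they have $b_j<2$. Late blocks have $v_j\le2v$ and $b_{j+1}\ge\frac32b_j$. With $h(w)=\min\{w^{1/10},w^{-1}\}$, this geometric growth gives
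$$\sum_{j\text{ late}}h(cb_j)\le C\qquad\text{for every }c>0.\tag{6}$$
Furthermore, for $0<c\le1$,
$$e(i)>cv\text{ for some $i$ in block }j\quad\Longrightarrow\quad c^2b_j\le G_j.\tag{7}$$
For an early block this holds because $c^2b_j<2$. For a late block, the hypothesis gives $E_j>c\sqrt{b_j}/2$.

(a) Put $w=\delta^2b_j$. By (5), block $j$ contributes at most
$$\delta^{-1}G_j^3\,wf(w)=\delta^{-1}G_j^3\min\{w^{1/5},w^{-1}\}$$
to the first sum. By (7), it contributes at most $\delta^{-1}E_j\sqrt w\,\mathbb I\{w\le G_j\}$ to the second sum, and this obeys the same bound. The factors $\min\{w^{1/5},w^{-1}\}$ sum to at most $C$ over late blocks, by (6). Over early blocks they sum to at most $\ell(2\delta^2)^{1/5}\le2$. Minkowski's inequality proves (a).

(b) We always have $\theta-\hat\theta(i)\le v$. For a draining activity this is because $\hat\theta\ge0$, and for a feeding one it is because $v\ge1$. Use this fact in early blocks and $v_j\le2v$ in late blocks to obtain
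$$(\theta-\hat\theta(i))_+\le v\sqrt{G_j/b_j}.$$
Put $\varrho=\delta/a\le1$ and $w=a^2b_j$. Then $f(\delta^2b_j)=f(\varrho^2w)\ge\varrho^{-8/5}f(w)$. By (5) and (7), the supremum over block $j$ is at most
$$16\,G_j^{15/2}\,v\delta\varrho^{1/5}\Big(\frac v{v_j}\Big)^2\,\frac{\mathbb I\{w\le G_j\}}{w^{3/2}f(w)^2}\ \le\ 16\,G_j^{11}\,v\delta\varrho^{1/5}\Big(\frac v{v_j}\Big)^2h(w).$$
The factors $(v/v_j)^2h(w)$ have a bounded sum over late blocks, by (6). They also have a bounded sum over early blocks, where $h\le1$ and $v/v_j\le2^jv<1$. Minkowski's inequality proves (b). ∎

### C.2 Proof of Lemma 4.2

Among the plans satisfying Assumption 2.1, choose $x^*$ to minimize $\sum_kx_k$. Then $\sum_kx_k^*\theta_{kn}=\varepsilon$ for every $n$. Otherwise we could slightly lower the weight of a server that drains $n$. This keeps the plan in $\mathcal X$ and hurts no other queue. By (4),
$$\sum_{k\in I_n}x_k^*v_{kn}\le5\Lambda_n.\tag{8}$$

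Fix a threshold $\gamma'\le\varepsilon/8$ and put $a_n=\varepsilon/(8\Lambda_n)$. In any period, consider the plan $x^*$ with allowances
$$u_{kn}=(\theta_{kn}-\hat\theta_{kn}-a_nv_{kn})_+ .$$
Then $\tilde\theta_{kn}\ge\theta_{kn}-a_nv_{kn}$. The truncation at zero preserves this because feeding activities have $\theta_{kn}\le0$. By (8), the left side of (1) is at least $3\varepsilon/8\ge2\gamma'$, so (1) holds.

We have $\delta_n(\gamma')/a_n=\gamma'/\varepsilon$. By Lemma C.1(b) and (8), the supremum of $y_n$ over all possible counts has $L^{5q}$ norm at most $C_q(\gamma'/\varepsilon)^{1/5}$. By Minkowski's inequality, so does the supremum of the weighted average $\sum_n\kappa_ny_n/\kappa$. Markov's inequality shows that this pair ever violates (2) with probability at most $C_q(\gamma'/\varepsilon)^q$.

The threshold reaches $\gamma$ only if the test fails at $\gamma'=2\gamma$. This proves the lemma for $\gamma\le\varepsilon/16$. For larger $\gamma$ it is trivial once $C_q\ge16^q$. ∎

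### C.3 Regret Over Windows

Let $y_n(t)$ be the quantity in (2) for the pair chosen in period $t$.

**Lemma C.2.** *Fix $\gamma\in\Gamma$. Put $\omega_n=\gamma^2/\kappa_n$ and*
$$H_n^\gamma(t)=\sum_{L=1}^t\frac{\omega_n}{(1+L\omega_n)^{3/2}}\;y_n(t-L+1).$$
*There are random variables $Z_n^\gamma$, not depending on $t$, with $\|Z_n^\gamma\|_q\le C_q$ and*
$$V_n^\gamma(t)\le\frac{\kappa_n}\gamma\big(Z_n^\gamma+H_n^\gamma(t)\big)\qquad\text{on the event }\{\gamma_t\ge\gamma\}.$$

*Proof.* Fix $n$ and write $\delta=\delta_n(\gamma)\le1/8$. All sums over $k$ range over $I_n$.

*Step 1: one period.* Suppose that $\gamma_\tau\ge\gamma$ and $Q_n(\tau)\ge m_n$. Then $x'_k=x_k$ for draining activities. For feeding activities, $x'_k\le x_k$ and $\tilde\theta_{kn}\le0$. So (1) gives $\sum_kx'_k\tilde\theta_{kn}\ge2\gamma$. Define, for every period,
$$U(\tau)=\sum_kx'_ku_{kn},\qquad B(\tau)=\sum_kx'_k(e_{kn}-\delta v_{kn})_+ .$$
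Since $\theta_{kn}\ge\tilde\theta_{kn}-u_{kn}-e_{kn}$, inequality (4) yields
$$r_n(\tau)\ge2\gamma-U(\tau)-B(\tau)-\delta\big(r_n(\tau)+4\Lambda_n\big).$$
Here $4\delta\Lambda_n=\gamma/2$. Rearranging and dividing by $1+\delta\le9/8$ gives $r_n(\tau)\ge\gamma-U(\tau)-B(\tau)$. Consequently,
$$c_n^\gamma(\tau)\le U(\tau)+B(\tau)\qquad\text{whenever }\gamma_\tau\ge\gamma.\tag{9}$$

*Step 2: two finite sums.* Let $\varphi_k(\tau)$ be the radius used for the pair $(k,n)$ in period $\tau$. Put
$$B=\sum_{\tau\ge1}B(\tau),\qquad\Phi=\sum_{\tau:\,\gamma_\tau\ge\gamma}\sqrt{\gamma_\tau/\gamma}\,\sum_kx'_k(\tau)\varphi_k(\tau).$$
By the dual Doob inequality, it suffices to bound these sums with $x'_k(\tau)$ replaced by $\mathbb I\{k\in\rho_\tau\}$. After this replacement, each count of each activity appears at most once. Lemma C.1(a) then gives
$$\|B\|_q\le C_q\frac{\kappa_n}\gamma,\qquad\|\Phi\|_q\le C_q\sum_{\gamma'\in\Gamma,\ \gamma'\ge\gamma}\sqrt{\frac{\gamma'}\gamma}\,\frac{\kappa_n}{\gamma'}\le C_q\frac{\kappa_n}\gamma.\tag{10}$$

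*Step 3: one window.* Suppose that $\gamma_t\ge\gamma$, so that $\gamma_\tau\ge\gamma$ for all $\tau\le t$. Write
$$x'_ku_{kn}=\Big(\frac{x'_ku_{kn}^3}{\gamma_\tau\varphi_k^2}\Big)^{1/3}\big(x'_k\sqrt{\gamma_\tau}\,\varphi_k\big)^{2/3}.$$
Hölder's inequality and $x'\le x$ give
$$\sum_{\tau=s+1}^tU(\tau)\le\Big(\gamma\sum_{\tau=s+1}^ty_n(\tau)\Big)^{1/3}\Phi^{2/3}.\tag{11}$$

Put $w=(t-s)\omega_n$, $\psi=\gamma\Phi/\kappa_n$ and $H=H_n^\gamma(t)$. By the definition of $H$, we have $\omega_n\sum_{\tau=s+1}^ty_n(\tau)\le(1+w)^{3/2}H$. Therefore
$$\begin{aligned}\sum_{\tau=s+1}^t\Big(U(\tau)-\frac\gamma2\Big)&\le\frac{\kappa_n}\gamma\Big(\sqrt{1+w}\,H^{1/3}\psi^{2/3}-\frac w2\Big)\\&\le\frac{\kappa_n}{2\gamma}\big(1+H^{2/3}\psi^{4/3}\big)\le\frac{\kappa_n}\gamma\big(1+H+\psi^4\big).\end{aligned}$$
The last two steps use Young's inequality. By (9) and (10), the lemma holds with $Z_n^\gamma=1+\psi^4+\gamma B/\kappa_n$. ∎

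### C.4 Proof of Theorem 4.3

Let $P_\gamma$ be the probability that the threshold ever takes the value $\gamma$. Lemma 4.2 with exponent $4q$ gives
$$\sum_{\gamma\in\Gamma}\frac{P_\gamma^{1/(2q)}}\gamma\le\ell^3+C_q\sum_{\gamma\in\Gamma}\frac{\min\{1,(\gamma/\varepsilon)^2\}}\gamma\le\ell^3+\frac{C_q}\varepsilon.\tag{12}$$

By Theorem 3.2 and Lemma C.2, on the event $\{\gamma_T=\gamma\}$ we have, for all $t\le T$,
$$|Q(t+1)|\le\sum_n\Big(2m_n+W_n^\gamma(t)+\frac{\kappa_n}\gamma Z_n^\gamma\Big)+\frac1\gamma\sum_n\kappa_nH_n^\gamma(t).\tag{13}$$
Since $\Lambda_nm_n\le\kappa_n$, the first sum has $L^{2q}$ norm at most $C_q\kappa/\gamma$.

**Part (i).** We have $\sum_{L\ge1}\omega_n(1+L\omega_n)^{-3/2}\le2$. Together with (2), this gives on every sample path
$$\frac1T\sum_{t=1}^T\sum_n\kappa_nH_n^\gamma(t)\le\frac2T\sum_{\tau=1}^T\sum_n\kappa_ny_n(\tau)\le2\kappa .$$
So the time average of the right side of (13) has $L^{2q}$ norm at most $C_q\kappa/\gamma$. Multiply it by $\mathbb I\{\gamma_T=\gamma\}$, apply the Cauchy–Schwarz inequality, and sum over $\gamma$ using (12). This proves (i).

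**Part (ii).** Let $\omega_+$ and $\omega_-$ be the largest and smallest of the $\omega_n$. By (2),
$$\sum_n\kappa_nH_n^\gamma(t)\le\kappa\sum_{L\ge1}\min\Big\{\omega_+,\ \frac1L,\ \frac1{\sqrt{\omega_-}\,L^{3/2}}\Big\}\le C\kappa\Big(1+\log\frac{\omega_+}{\omega_-}\Big).$$
The last step splits the sum at $1/\omega_+$ and $1/\omega_-$. Since $\omega_+/\omega_-=\max_n\kappa_n/\min_n\kappa_n$, the argument of part (i) now proves (ii).

**Part (iii).** Let $\gamma_\infty$ be the final threshold. We claim that $V_n^\gamma(t)\to0$ almost surely on $\{\gamma_\infty=\gamma\}$. Note that $y_n\le\kappa/\kappa_n$ by (2), and that the series $B$ and $\Phi$ are finite by (10).

Fix $s_0$, and let $B'$ and $\Phi'$ be the tails of these series after period $s_0$. Consider a window $s+1,\dots,t$ of length $L$. If $s\ge s_0$, then (11) holds with $\Phi'$ in place of $\Phi$. The sum defining $V_n^\gamma(t)$ over this window is then at most
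$$B'+(\gamma L\kappa/\kappa_n)^{1/3}(\Phi')^{2/3}-\gamma L/2\le B'+C\sqrt{\kappa/\kappa_n}\;\Phi'.$$
If $s<s_0$, the sum tends to $-\infty$ as $t\to\infty$, by (9) and (11). Letting $s_0\to\infty$ proves the claim.

Since $H_n^\gamma\le2\kappa/\kappa_n$, Lemma C.2 and (12) show that $V_n^{\gamma_\infty}(t)$ is dominated by an integrable variable that does not depend on $t$. Its expectation therefore tends to zero. By Theorem 3.2, the Cauchy–Schwarz inequality and (12),
$$\limsup_{t\to\infty}\mathbb E\,Q_n(t)\le2m_n+\sum_{\gamma\in\Gamma}\sqrt{P_\gamma}\,\frac{C\Lambda_nm_n}\gamma\le C\Lambda_nm_n\Big(\frac1\varepsilon+\ell^3\Big).\qquad∎$$
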